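# The strong consistency dimension and random play against the adversary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balcázar, Castro, Guijarro and Simon showed that the strong consistency dimension of a class determines the number of equivalence queries needed to learn it, up to a factor logarithmic in the size of the class. We give a simpler proof of their upper bound, which plays at random against the adversary and takes a union bound. It uses neither majority votes nor version spaces. We also correct the statement in dimension one. Then we show that the same argument yields the bound of Hanneke, Livni and Moran for infinite classes.

## 1 Introduction

In Angluin's model of learning from equivalence queries [1], a learner proposes hypotheses until one of them equals an unknown target concept. Each wrong proposal is answered with a counterexample. The classes that need only polynomially many queries were first characterized through approximate fingerprints [2, 8]. When membership queries are also allowed, the corresponding notion is that of polynomial certificates [10].

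Balcázar, Castro, Guijarro and Simon [5] adapted certificates to equivalence queries alone. Their main theorem [5, Theorem 2] states that the number LC of queries needed for a class of $N$ concepts, with strong consistency dimension $d$, satisfies

$$d\;\le\;\mathrm{LC}\;\le\;\lceil d\ln N\rceil+1. \tag{1}$$

The work lies in the upper bound. Their proof shows that, for every possible set of remaining candidates (the *version space*), some query removes a $1/d$ fraction of the set, whatever the answer. The other proofs known to us, through the abstract identification dimension [4] and through the fingerprint dimension [3], also establish such a shrinking lemma and then iterate it.

The contribution of this note is a proof that does without this lemma. Once the strategy of the adversary is fixed, the definition of $d$ provides $d$ queries whose answers together exclude every concept. Asking one of them *at random* therefore excludes any given concept with probability at least $1/d$. A union bound finishes the proof.

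We obtain (1), even without the rounding, for all $d\ge2$. For $d=1$ the upper bound in (1) is false as stated, and our argument gives its sharp replacement, $\log_2N+1$.

Since the random play never counts candidates, it also makes sense for infinite classes. For these, Chase and Freitag [7] proved a bound exponential in the Littlestone dimension, and Hanneke, Livni and Moran [9] made the dependence linear. We recover the latter result by changing only the set over which the union bound is taken.

Three ingredients are borrowed. The lower bound is proved as in [5]. Considering the answers to all possible queries at once is the idea behind the answering schemes of [4]. Using random play to show that the opponent has no winning strategy is a known method for combinatorial games; see Spencer [12]. We are not aware of an earlier use of this method to prove (1).

We end the section with the notation. Let $X$ be a set of *instances*, and let $\emptyset\ne\mathcal C\subseteq\mathcal H\subseteq\{0,1\}^X$. The members of $\mathcal C$ are the *concepts*, and those of $\mathcal H$ are the *hypotheses*. An *example* is a pair $(x,b)\in X\times\{0,1\}$. It *refutes* a function $f$ if $f(x)\ne b$. A set of examples *refutes a class* if every member of the class is refuted by some example in the set. A *sample* is a set of examples in which no instance carries both labels.

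A query $H\in\mathcal H$ receives the answer YES if $H$ is the target. Otherwise it receives an example that refutes $H$ but not the target. We write $\mathrm{LC}(\mathcal C,\mathcal H)$ for the least number of queries within which some deterministic learner always receives YES, for all targets in $\mathcal C$. Running time is not counted.

## 2 The Strong Consistency Dimension and Equivalence Queries

Subsection 2.1 recalls the dimension and the usual description of learning as a game. Subsection 2.2 proves the theorem. Subsection 2.3 explains the correction for $d=1$ and compares the proof with the earlier ones.

### 2.1 Strong Certificates and Adversaries

The *strong consistency dimension* of $(\mathcal C,\mathcal H)$ is the least $d\ge1$ such that every sample refuting $\mathcal H$ has a subset of at most $d$ examples refuting $\mathcal C$. Throughout, we put $k=\max(d,2)$, which is called the dual Helly number in [9]. A set of examples that is not a sample contains a pair $(x,0),(x,1)$, and this pair refutes every class. Hence, allowing repetitions:

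**(A)** Every set of examples that refutes $\mathcal H$ contains examples $e_1,\dots,e_k$ that together refute $\mathcal C$.

In each round of the *$q$-round game*, the learner names a hypothesis and the adversary replies with an example that refutes it. The adversary wins if some concept is refuted by none of the $q$ replies.

Such a concept is exactly a target for which all the replies are legal answers. So a winning strategy for the learner amounts to an algorithm that always receives YES within $q$ queries. Moreover, one of the two players has a deterministic winning strategy, by backward induction: a position is won for the player to move if some move leads to a position won for that player, and otherwise it is won for the opponent. Hence:

**(B)** $\mathrm{LC}(\mathcal C,\mathcal H)>q$ if and only if the adversary has a winning strategy in the $q$-round game.

### 2.2 Random Play against the Adversary

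**Theorem 1** *Let $\mathcal C$ be finite, with $N=|\mathcal C|$. Then*

$$d\;\le\;\mathrm{LC}(\mathcal C,\mathcal H)\;\le\;\begin{cases}d\ln N+1&\text{if }d\ge2,\\ \log_2N+1&\text{if }d=1.\end{cases}$$

**Proof.** The lower bound is trivial for $d=1$. For $d\ge2$, minimality gives a sample that refutes $\mathcal H$ although no $d-1$ or fewer of its examples refute $\mathcal C$. The adversary wins the $(d-1)$-round game by always replying from this sample, and (B) applies.

For the upper bound, let $0\le q<\mathrm{LC}(\mathcal C,\mathcal H)$ and fix a winning strategy of the adversary in the $q$-round game. We play against it as follows.

> In each round, consider the replies that the strategy would now give to all the hypotheses. They refute $\mathcal H$, so by (A) some $k$ of them, $e_1,\dots,e_k$, refute $\mathcal C$. Draw $i\in\{1,\dots,k\}$ uniformly at random, and name a hypothesis whose reply is $e_i$.

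Whatever happened before, a given concept is refuted in this round with probability at least $1/k$. It therefore escapes all $q$ replies with probability at most $(1-1/k)^q$. But some concept always escapes, because the adversary always wins. By the union bound,

$$1\le N(1-1/k)^q. \tag{2}$$

If $d\ge2$, then $k=d$, and (2) gives $1\le Ne^{-q/d}$, that is, $q\le d\ln N$. If $d=1$, then $k=2$, and (2) gives $q\le\log_2N$. •

Randomness serves only to show that the adversary has no winning strategy for larger $q$. The learner whose existence follows is deterministic, and its bound holds in the worst case.

We now translate to the setting of [5]. There, a representation class $\mathcal R$ encodes concepts by strings over a finite alphabet $\Delta$. The class $\mathcal C_{n,m}$ consists of the concepts on $\Sigma^n$ that have a code of length at most $m$. For $M\ge m$ and nonempty $\mathcal C_{n,m}$, take

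$$X=\Sigma^n,\qquad \mathcal C=\mathcal C_{n,m},\qquad \mathcal H=\mathcal C_{n,M}.$$

A sample $S$ refutes $\mathcal C_{n,j}$ exactly when $|S|_{\mathcal R}>j$ in the notation of [5]. Thus $d=\mathrm{scdim}_{\mathcal R}(n,m,M)$ and $\mathrm{LC}(\mathcal C,\mathcal H)=\mathrm{LC}^{EQ}_{\mathcal R}(n,m,M)$. So Theorem 1 gives Theorem 2 of [5] for all $n$, $m$ and $M$, with the correction at $d=1$.

Recall that $\mathcal R$ is *polynomially EQ-learnable* if $\mathrm{LC}^{EQ}_{\mathcal R}(n,m,p(n,m))$ is polynomially bounded for some polynomial $p(n,m)\ge m$. It has *polynomial strong certificates* if the same holds for $\mathrm{scdim}_{\mathcal R}$. The characterization in [5, Corollary 3] follows as it does there.

**Corollary 2** *A representation class has polynomial strong certificates exactly when it is polynomially EQ-learnable.*

**Proof.** There are at most $(1+|\Delta|)^m$ codes of length at most $m$. Both cases of Theorem 1 therefore give $d\le\mathrm{LC}^{EQ}_{\mathcal R}(n,m,M)\le 2dm\ln(1+|\Delta|)+1$. •

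### 2.3 Random Play versus Majority Votes

We first show that the separate bound for $d=1$ cannot be avoided. Represent the Boolean functions of two variables by their truth tables, and let $m=M=4$. Then $\mathcal C=\mathcal H$ consists of all 16 functions on four instances. No sample refutes $\mathcal H$, so $d=1$. The adversary wins the 4-round game by refuting the $i$-th hypothesis on the $i$-th instance. Thus $\mathrm{LC}\ge5=\log_216+1$, which matches Theorem 1 and exceeds $\lceil\ln16\rceil+1=4$.

The proof of the upper bound in [5] has four steps:

1. From the version space, build a partial concept by a vote with threshold $1-1/d$. (This is well defined only for $d\ge2$.)
2. Show by counting that each of its subsamples of at most $d$ examples is consistent with a concept.
3. Use the dimension to extend it to a hypothesis.
4. Show that every counterexample to this hypothesis shrinks the version space, and iterate until one candidate is left.

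The argument of [4] replaces the vote by a proof by contradiction, but it still selects answers according to how many candidates they remove.

In the proof of Theorem 1 nothing of this kind is constructed or verified. The adversary supplies the set to which the dimension is applied, and that set refutes $\mathcal H$ by the rules of the game. The analysis then concerns a single concept. The final estimate (2) is common to all these proofs. What we give up is an explicit voting rule for the learner, which the theorem does not assert.

## 3 An Application to Infinite Classes

Now let $\mathcal C$ be arbitrary. Consider complete binary trees whose inner nodes are labeled by instances, the two edges below a node $x$ standing for the examples $(x,0)$ and $(x,1)$. The *Littlestone dimension* $L$ of $\mathcal C$ [11] is the largest depth of such a tree in which the examples along each branch are consistent with some concept.

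An *expert* is a deterministic rule that reads instances one at a time and labels each before seeing the next. We use the following result of Ben-David, Pál and Shalev-Shwartz, which played no part in Section 2.

**Lemma 3** ([6]) *Let $1\le L\le T$. There is a set of at most $\sum_{j\le L}\binom Tj\le(eT/L)^L$ experts such that, for every $C\in\mathcal C$ and every sequence $x_1,\dots,x_T$, one of them outputs $C(x_1),\dots,C(x_T)$ on that sequence.*

The next statement is Theorem 1 of [9], with an explicit constant.

**Theorem 4** *If $d<\infty$ and $1\le L<\infty$, then $\mathrm{LC}(\mathcal C,\mathcal H)\le6Lk\ln k+1$.*

**Proof.** Let $q<\mathrm{LC}(\mathcal C,\mathcal H)$. We must show that $q\le6Lk\ln k$, so we may assume $q\ge L$. Play exactly as in Theorem 1, and take the experts of Lemma 3 for $T=kq$. In each round, before $i$ is drawn, let every expert label the instances of $e_1,\dots,e_k$. An expert *passes* the round if its labels disagree with those of $e_1,\dots,e_k$ in some position, but not in the drawn position $i$.

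Whatever happened before, a given expert passes with probability at most $1-1/k$. On the other hand, in every play some concept escapes all the replies. Since each list $e_1,\dots,e_k$ refutes $\mathcal C$, an expert that reproduces this concept on the $kq$ instances passes every round. By the union bound,

$$1\le(ekq/L)^L\,e^{-q/k}.$$

With $u=q/(kL)$, this reads $u\le1+2\ln k+\ln u$. Since $\ln u\le u/2+\ln2-1$, we obtain $u\le4\ln k+2\ln2\le6\ln k$. •
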